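\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\vbar}{\overline{v}}
\newcommand{\Prob}[1]{\mathbb{P}\left(#1\right)}
\newcommand{\Expect}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\calW}{\mathcal{W}}

\title{A short proof of the Barlow--Sherlock inequality for random variables with differing upper bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Barlow and Sherlock bound the tail of a sum of independent insurance losses by a Bennett-type inequality in which each summand has its own variance and its own upper bound. We give a short, self-contained proof of their full theorem. Their bound on the log moment generating function is a variance-weighted sum of the values of one quadratic, and this quadratic can be read off from the exponential series. A single pointwise inequality then replaces both the moment expansion and the interpolation argument of the original proof. It requires no lower bound on the summands and no moments beyond the second.
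\end{abstract}

\section{Introduction}
\label{sec.intro}

An insurer's annual flood loss is a sum over many properties whose insured values vary widely. Estimating its high quantiles by simulating every property is expensive. \citet{BS} simulate instead from a tail bound for the whole sum, and report that on a large portfolio this cuts the simulation time from hours to seconds. Their bound is cheap to evaluate because the variances and upper bounds of the individual losses enter only through four summary statistics. This article is about the proof of that bound.

\subsection{The Bennett and Pinelis--Utev inequalities}

Throughout, $X_1,\dots,X_n$ are independent and satisfy
\begin{equation}
\label{eq.setup}
\Expect{X_i}=0,\qquad \mathsf{Var}[X_i]=\sigma_i^2<\infty,\qquad \Prob{X_i\le c_i}=1.
\end{equation}
In particular, $c_i\ge0$. We write
\[
S_n=\sum_{i=1}^nX_i,\qquad \vbar=\frac1n\sum_{i=1}^n\sigma_i^2,\qquad c_*=\max_i c_i,
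\]
and set aside the trivial case $\vbar=0$, in which $S_n=0$ almost surely. Two classical results provide the context; neither is used in our proof.

\begin{theorem}[\citealp{Bennett}]
\label{thm.Bennett}
For $t>0$, with $h(u)=(1+u)\log(1+u)-u$,
\[
\frac1n\log\Prob{S_n\ge nt}\le-\frac{\vbar}{c_*^2}\,h\left(\frac{c_*t}{\vbar}\right).
\]
\end{theorem}

The second result uses the positive parts $X_i^+=\max(X_i,0)$, through the averaged moments $m_j=n^{-1}\sum_i\Expect{(X_i^+)^j}$.

\begin{theorem}[\citealp{PU}]
\label{thm.PU}
For $\lambda>0$,
\[
\frac1n\log\Expect{e^{\lambda S_n}}
\le\left(\vbar-\frac{m_3}{c_*}\right)\frac{\lambda^2}{2}
+\frac{m_3}{c_*^3}\left(e^{\lambda c_*}-1-\lambda c_*\right).
\]
\end{theorem}

The theorem of \citet{BS}, which is Theorem~\ref{thm.main} below, gives three bounds $B_1\le B_2\le B_3$. The weakest follows from Theorem~\ref{thm.PU}, because $\Expect{(X_i^+)^3}\le c_i\sigma_i^2$, and the formula for its optimal $\lambda$ appears in \citet[Proposition~3.1]{Pinelis}. This substitution does not produce the extra term in $B_1$ and $B_2$. \citet[Theorem~1]{Light} gives bounds of every order, but the fourth-order one involves $\Expect{X_i^4}$, which may be infinite under \eqref{eq.setup}. \citet{Jebara} and \citet{JZ} allow individual upper bounds, at the price of retaining all $n$ pairs $(\sigma_i,c_i)$. The only earlier proof of the whole of Theorem~\ref{thm.main} that we know is in Appendix~B of \citet{BS}.

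\subsection{Our contribution}

The original proof first bounds each summand as Bennett does, and then approximates the resulting function of $c_i$ by a chord with a correction term. We show that neither step is needed. The chord and the correction combine into a quadratic in $c_i$ with positive coefficients, which can be compared directly with the exponential series.

The theorem is due to Barlow and Sherlock, and the tools are classical. In particular, treating negative values by $e^y\le1+y+y^2/2$ and positive values by the power series comes from the standard proof of Bernstein's inequality \citep[Theorem~2.10]{BLM}. Our contribution is the observation that this device gives their bound in one step.

Section~\ref{sec.theory} states the result and Section~\ref{sec.discussion} compares the two proofs. Appendix~\ref{sec.proofs} contains the complete proof, and Appendix~\ref{sec.further} applies the same argument to the supplementary bounds of \citet{BS}.

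\section{Bennett inequalities with individual upper bounds}
\label{sec.theory}

For $t>0$, Markov's inequality applied to $e^{\lambda S_n}$ gives the Chernoff bound
\begin{equation}
\label{eq.Chernoff}
\frac1n\log\Prob{S_n\ge nt}\le\inf_{\lambda>0}\left\{\frac1n\log\Expect{e^{\lambda S_n}}-\lambda t\right\},
\end{equation}
where $\log0=-\infty$. In the notation of \citet{BS}, let
\[
f_k(u)=\sum_{j=0}^\infty\frac{u^j}{(j+k)!},
\qquad\text{so that}\qquad
e^u=\sum_{j=0}^{k-1}\frac{u^j}{j!}+u^kf_k(u),
\]
and let
\[
K=\frac1n\sum_{i=1}^n\sigma_i^2\frac{c_i}{c_*},\qquad
K_1=\frac1n\sum_{i=1}^n\sigma_i^2\frac{c_i}{c_*}\left(1-\frac{c_i}{c_*}\right).
\]
A centred variable with $\sigma_i>0$ must have $c_i>0$. Hence $c_*>0$, $0<K\le\vbar$ and $K_1\ge0$.

\begin{lemma}[\citealp{BS}]
\label{lem.mgf}
For $\lambda>0$,
\begin{align}
\frac1n\log\Expect{e^{\lambda S_n}}
&\le\frac12\lambda^2\vbar+\lambda^2K\left\{f_2(\lambda c_*)-\frac12\right\}-\lambda^4c_*^2K_1f_4(\lambda c_*)
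\label{eq.mgf}\\
&=:B(\lambda;c_*,\vbar,K,K_1).\nonumber
\end{align}
\end{lemma}

For $z>0$, Lambert's function $\calW(z)$ is the unique real $w$ with $we^w=z$.

\begin{theorem}[\citealp{BS}]
\label{thm.main}
Under \eqref{eq.setup}, for every $t>0$,
\begin{align}
\frac1n\log\Prob{S_n\ge nt}
&\le B_1(t):=\inf_{\lambda>0}\{B(\lambda;c_*,\vbar,K,K_1)-\lambda t\}\label{eq.B1}\\
&\le B_2(t):=B(\lambda_*;c_*,\vbar,K,K_1)-\lambda_*t\label{eq.B2}\\
&\le B_3(t):=B(\lambda_*;c_*,\vbar,K,0)-\lambda_*t\label{eq.B3}\\
&=\inf_{\lambda>0}\{B(\lambda;c_*,\vbar,K,0)-\lambda t\},\label{eq.inf}
\end{align}
where, if $K<\vbar$,
\begin{equation}
\label{eq.lamstar}
\lambda_*=\frac1{c_*}\left[\frac{K+tc_*}{\vbar-K}
-\calW\left(\frac{K}{\vbar-K}\exp\left(\frac{K+tc_*}{\vbar-K}\right)\right)\right],
\end{equation}
and, if $K=\vbar$, $\lambda_*=c_*^{-1}\log(1+tc_*/\vbar)$.
\end{theorem}

The original statement gives only \eqref{eq.lamstar}, which is undefined when $K=\vbar$. In that case $K_1=0$ and all three bounds reduce to Theorem~\ref{thm.Bennett}. The lemma and the theorem are both proved from these definitions in Appendix~\ref{sec.proofs}.

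\section{Discussion}
\label{sec.discussion}

\subsection{Comparison with the original proof}

The argument of \citet{BS} has three stages.
\begin{enumerate}
\item An expansion in the moments of $X_i$ gives $\log\Expect{e^{\lambda X_i}}\le\lambda^2\sigma_i^2f_2(\lambda c_i)$.
\item The linear part of $f_2$ is split off and interpolated between $0$ and $\lambda c_*$. Two remainder series are then compared and regrouped to produce $K$ and $K_1$.
\item The exponent is differentiated by means of a differential equation for $f_2$. The stationarity equation is shown to have a unique root, and is solved.
\end{enumerate}
The pointwise inequality \eqref{eq.pointwise} replaces the first two stages together. Interpolation can be avoided because the term $\lambda^4c_*^2Kf_4(\lambda c_*)$, which the chord introduces, is removed again by the correction. The last stage is the same minimisation in both proofs; we shorten it by differentiating a closed form and checking the stated root.

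There is also a gain in rigour. Read term by term, the first stage uses $\Expect{X^j}\le\Expect{X^2}c^{j-2}$. This holds when $|X|\le c$, but can fail when only $X\le c$ is known. For example, if $X$ equals $1$ with probability $2/3$ and $-2$ otherwise, and $c=1$, then $\Expect{X^4}=6$ while $\Expect{X^2}c^2=2$. The conclusion of that stage is true and classical, but under \eqref{eq.setup} it needs another justification. Our proof takes the expectation of a quadratic in $X_i$, so the difficulty does not arise.

\subsection{The role of the upper bounds}

Since \eqref{eq.pointwise} holds pointwise, it may be applied with $x=X_i$ and $c=X_i^+$ in place of $c=c_i$. The proof of Lemma~\ref{lem.mgf} then gives
\[
\frac1n\log\Expect{e^{\lambda S_n}}
\le\frac{\lambda^2\vbar}{2}+\frac{\lambda^3m_3}{6}+\lambda^4m_4f_4(\lambda c_*).
\]
Substituting $m_4\le c_*m_3$ recovers Theorem~\ref{thm.PU}, while substituting $m_3\le c_*K$ and $m_4\le c_*^2(K-K_1)$ recovers Lemma~\ref{lem.mgf}. Thus, apart from fixing $c_*$, the individual upper bounds serve only to estimate the third and fourth moments of the positive parts.

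\begin{thebibliography}{9}

\bibitem[Barlow and Sherlock(2023)]{BS}
Barlow, A.~M. and Sherlock, C. (2023).
Fast return-level estimates for flood insurance via an improved Bennett inequality for random variables with differing upper bounds.
arXiv:2311.10001.

\bibitem[Bennett(1962)]{Bennett}
Bennett, G. (1962).
Probability inequalities for the sum of independent random variables.
\emph{J. Amer. Statist. Assoc.}, 57(297):33--45.

\bibitem[Boucheron et~al.(2013)]{BLM}
Boucheron, S., Lugosi, G., and Massart, P. (2013).
\emph{Concentration Inequalities: A Nonasymptotic Theory of Independence}.
Oxford University Press.

\bibitem[Jacquet and Zorgati(2022)]{JZ}
Jacquet, Q. and Zorgati, R. (2022).
Tight bound for sum of heterogeneous random variables: application to chance constrained programming.
arXiv:2211.12275.

\bibitem[Jebara(2018)]{Jebara}
Jebara, T. (2018).
A refinement of Bennett's inequality with applications to portfolio optimization.
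arXiv:1804.05454.

\bibitem[Light(2021)]{Light}
Light, B. (2021).
Concentration inequalities using higher moments information.
arXiv:2006.05130.

\bibitem[Pinelis(2009)]{Pinelis}
Pinelis, I. (2009).
On the Bennett--Hoeffding inequality.
arXiv:0902.4058, whose numbering we follow. A shorter version appeared in \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 50(1):15--27, 2014.

\bibitem[Pinelis and Utev(1989)]{PU}
Pinelis, I. and Utev, S.~A. (1989).
Exact exponential estimates for sums of independent random variables.
\emph{Theory Probab. Appl.}, 34(2):340--346. Quoted here as in equation (1.5) of Pinelis (2009).

\end{thebibliography}

\appendix

\section{Proofs of Lemma \ref{lem.mgf} and Theorem \ref{thm.main}}
\label{sec.proofs}

\subsection{Proof of Lemma \ref{lem.mgf}}

\begin{proof}
Fix $\lambda>0$ and put
\[
q(c)=\frac{\lambda^2}{2}+\frac{\lambda^3c}{6}+\lambda^4c^2f_4(\lambda c_*).
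\]
For $0\le c\le c_*$ and all real $x\le c$,
\begin{equation}
\label{eq.pointwise}
e^{\lambda x}\le1+\lambda x+x^2q(c).
\end{equation}
Indeed, if $x\le0$ then $e^{\lambda x}\le1+\lambda x+\lambda^2x^2/2$ by Taylor's theorem, and $\lambda^2/2\le q(c)$. If $0\le x\le c$ then, by the definition of $f_4$,
\[
e^{\lambda x}=1+\lambda x+x^2\left\{\frac{\lambda^2}{2}+\frac{\lambda^3x}{6}+\lambda^4x^2f_4(\lambda x)\right\},
\]
and the expression in braces is at most $q(c)$ because $x\le c\le c_*$ and $f_4$ has positive coefficients.

Taking expectations in \eqref{eq.pointwise} with $x=X_i$ and $c=c_i$ gives $\Expect{e^{\lambda X_i}}\le1+\sigma_i^2q(c_i)\le\exp\{\sigma_i^2q(c_i)\}$. Also $n^{-1}\sum_i\sigma_i^2c_i=c_*K$ and $n^{-1}\sum_i\sigma_i^2c_i^2=c_*^2(K-K_1)$. So, by independence,
\[
\frac1n\log\Expect{e^{\lambda S_n}}
\le\frac1n\sum_{i=1}^n\sigma_i^2q(c_i)
=\frac{\lambda^2\vbar}{2}+\frac{\lambda^3c_*K}{6}+\lambda^4c_*^2(K-K_1)f_4(\lambda c_*).
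\]
This is \eqref{eq.mgf}, since $f_2(u)-1/2=u/6+u^2f_4(u)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm.main}}

\begin{proof}
Lemma~\ref{lem.mgf} and \eqref{eq.Chernoff} give \eqref{eq.B1}. The function
\[
B(\lambda;c_*,\vbar,K,0)=\frac{\vbar-K}{2}\lambda^2+\frac{K}{c_*^2}\left(e^{\lambda c_*}-1-\lambda c_*\right)
\]
has derivative $D(\lambda)=(\vbar-K)\lambda+K(e^{\lambda c_*}-1)/c_*$, which is strictly increasing on $\mathbb{R}$ and vanishes at $0$.

We check that $D(\lambda_*)=t$. This is immediate if $K=\vbar$. Otherwise \eqref{eq.lamstar} says that $\lambda_*c_*=a-w$, where $a=(K+tc_*)/(\vbar-K)$ and $(\vbar-K)we^w=Ke^a$. Therefore
\[
Ke^{\lambda_*c_*}=(\vbar-K)w=K+tc_*-(\vbar-K)\lambda_*c_*,
\]
which is $D(\lambda_*)=t$.

It follows that $\lambda_*$ is positive and minimises $B(\lambda;c_*,\vbar,K,0)-\lambda t$. These two facts give \eqref{eq.B2} and \eqref{eq.inf}. Finally, \eqref{eq.B3} holds because $K_1f_4(\lambda_*c_*)\ge0$.
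\end{proof}

\section{Refinements of the bound \eqref{eq.mgf}}
\label{sec.further}

\citet{BS} give two further estimates, which are not part of Theorem~\ref{thm.main}. Both follow from the form of $q$.

The first is the sequence of tighter bounds in their Appendix~C. For an integer $J\ge1$, cut the exponential series $J$ terms later, replacing $q$ by
\[
q_J(c)=\sum_{j=0}^{J+1}\frac{\lambda^{j+2}c^j}{(j+2)!}+\lambda^{J+4}c^{J+2}f_{J+4}(\lambda c_*).
\]
The two cases in the proof of \eqref{eq.pointwise} go through as before. With $K_j=n^{-1}\sum_i\sigma_i^2(c_i/c_*)\{1-(c_i/c_*)^j\}$, we have $n^{-1}\sum_i\sigma_i^2c_i^{j+1}=c_*^{j+1}(K-K_j)$. Collecting the terms in $K$ in $n^{-1}\sum_i\sigma_i^2q_J(c_i)$ gives
\begin{align*}
\frac1n\log\Expect{e^{\lambda S_n}}
\le{}&\frac12\lambda^2\vbar+\lambda^2K\left\{f_2(\lambda c_*)-\frac12\right\}\\
&-\sum_{j=0}^{J-1}\frac{K_{j+1}\lambda^{j+4}c_*^{j+2}}{(j+4)!}
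-K_{J+1}\lambda^{J+4}c_*^{J+2}f_{J+4}(\lambda c_*).
\end{align*}

The second, from their Lemma~1, limits how much is lost by using summary statistics in place of the individual Bennett bounds. For $0\le c\le c_*$, since $f_4(\lambda c)\ge f_4(0)$,
\[
q(c)-\lambda^2f_2(\lambda c)=\lambda^4c^2\{f_4(\lambda c_*)-f_4(\lambda c)\}\le\lambda^5c^2c_*f_5(\lambda c_*).
\]
Setting $c=c_i$, multiplying by $\sigma_i^2/n$ and summing gives
\[
B(\lambda;c_*,\vbar,K,K_1)-\frac{\lambda^2}{n}\sum_{i=1}^n\sigma_i^2f_2(\lambda c_i)
\le\lambda^5c_*^3(K-K_1)f_5(\lambda c_*).
\]

\end{document}
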